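\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\HT}{\mathbf{H}+\mathbf{T}}

\begin{document}
\title{How much random background makes phase retrieval stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Wang showed that a Gaussian background of length $k\geq\max(3n-2-p,n)$ determines a real sample of length $n$ from $n+k+p$ Fourier intensities. We ask when this recovery is stable for every sample, and find that the two terms of the maximum behave in opposite ways. The first can be met with equality: without oversampling, $k=3n-2$ already gives polynomial noise amplification. The second cannot. For $k=n+s$, the amplification of the best possible method is $\exp(\Theta(n/s))$ up to polynomial factors, for every admissible $p$. With full oversampling and $s\to\infty$ the exponent is $(1+o(1))n/(2s)$, and for fixed $s$ it has an explicit limit law. Thus polynomial stability holds exactly when, in addition to the uniqueness condition, $k-n$ is at least of order $n/\log n$.\\
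\textbf{Keywords}: phase retrieval, background information, stability, Toeplitz-plus-Hankel matrix, Gaussian power series
\end{abstract}

\section{Introduction}
Fourier phase retrieval asks for a signal given only the moduli of its Fourier transform. In one dimension the answer is far from unique \cite{BP}. One remedy is to place known pixels next to the unknown ones. In the model of Yuan and Wang \cite{YW}, a sample $\x\in\mathbb{R}^n$ is followed by a known background $\y\in\mathbb{R}^k$. With $\mathbf{z}=(\x;\y)$ and $m=n+k+p$, $p\geq0$, the data are
\begin{equation}
b_l(\x)=\Big|\sum_{j=0}^{n+k-1}z_{j+1}e^{-2\pi \mathrm{i}jl/m}\Big|^2,\qquad l=1,\dots,m.
\end{equation}
Some lags of the circular autocorrelation are affine in $\x$. They form a linear system whose matrix $\HT$ is Hankel plus Toeplitz. For Gaussian $\y$, it is shown in \cite{YW} that this system determines $\x$ almost surely when
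\begin{equation}\label{region}
k\geq\max(3n-2-p,\;n).
\end{equation}
(The two parity cases there amount to this one inequality.) Higher dimensions are treated in \cite{YYLW}, and examples of non-uniqueness are given in \cite{NX}.

Less is known about stability. In \cite{YYLW} the reconstruction error is bounded in terms of the singular values of the linear system. That bound does not say how small these values are, or whether the discarded quadratic equations could do better. For holography with full oversampling, \cite{BSLLC} computes the error of the linear reconstruction and compares designed references.

Results on random matrices do not settle the matter either. Triangular matrices with independent Gaussian entries are exponentially ill conditioned \cite{VT}. So are large Toeplitz matrices with a fixed banded symbol of nonzero winding number \cite{RT,BG}. Random Toeplitz and circulant matrices are studied in \cite{PQ,OK}. In contrast, $\HT$ has a symbol that changes with $n$, rows that are folded by aliasing, and a corner of zeros when $p>0$.

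We study the best Lipschitz constant of the full nonlinear problem,
\begin{equation}
\sigma=\inf_{\x\neq\x'}\frac{\|\bb(\x)-\bb(\x')\|}{\sqrt m\,\|\x-\x'\|}.
\end{equation}
The main results are the following, where $s=k-n$.
\begin{itemize}
\item For every background, $\sigma$ equals the smallest singular value of $\HT$.
\item For a standard Gaussian background satisfying \eqref{region}, $\log(1/\sigma)=\Theta(n/s)+O(\log k)$ with probability tending to one as $s,n\to\infty$. This includes the square systems on the line $k=3n-2-p$.
\item If $m\geq2(n+k)-2$, the main term is $(1+o(1))n/(2s)$. For fixed $s$, $\sigma^{1/n}$ tends in law to the modulus of the $(s+1)$st smallest zero of a Gaussian power series.
\end{itemize}

Section 2 states the theorems and proves the reduction to $\HT$. Section 3 studies the zeros of the background. Section 4 treats full oversampling, and Section 5 treats all other sampling rates. Section 6 concludes.

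\section{Stability with background information}
\begin{theorem}\label{reduction}
For every $\y$, $\sigma=\min_{\|\mathbf{d}\|=1}\|(\HT)\mathbf{d}\|$. A background with $\sigma>0$ exists if and only if \eqref{region} holds.
\end{theorem}

If the noise in $\bb$ has norm at most $\sqrt m\,\eta$, least squares on the linear system has error at most $\eta/\sigma$. The pairs constructed in the proof can be placed at any distance, so no method has a smaller worst-case error. The next theorem gives the size of this error.

\begin{theorem}\label{main}
Let $y_l\overset{i.i.d.}{\sim}\mathcal{N}(0,1)$, let \eqref{region} hold, and let $s=k-n\geq1$. For each $\varepsilon\in(0,1/2)$ there is $C=C(\varepsilon)$ such that, with probability at least $1-C/\min(s,n)$,
\begin{equation}\label{law}
(1-\varepsilon)\frac{n}{2s}-C\log k\;\leq\;\log\frac1\sigma\;\leq\;\kappa(1+\varepsilon)\frac{n}{2s}+C\log k.
\end{equation}
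Here $\kappa=1$ if $m\geq2(n+k)-2$, and $\kappa=6$ otherwise.
\end{theorem}

To treat bounded $s$, read the background from its outer end: $g_j=y_{k-j}$. In the Gaussian case we regard $g_0,\dots,g_{k-1}$ as the start of one infinite i.i.d.\ sequence. Put
\[
Y(t)=\sum_{j=0}^{k-1}g_jt^j,\qquad G(t)=\sum_{j=0}^{\infty}g_jt^j.
\]
Let $\zeta_1,\zeta_2,\dots$ be the zeros of $G$ in the unit disc, with multiplicity, ordered by modulus. Lemma \ref{zeros} below shows that almost surely there are infinitely many.

\begin{theorem}\label{fixed}
Fix $s\geq0$, and let $k=n+s$ and $p=p(n)\geq0$. The following hold almost surely. For each $\rho>|\zeta_{s+1}|$ there is a random $C$ such that for all large $n$ some samples satisfy
\[
\|\x\|,\|\x'\|\leq C\|\y\|,\qquad\|\x-\x'\|=\|\y\|,\qquad\|\bb(\x)-\bb(\x')\|\leq\sqrt m\,\rho^n.
\]
If $m\geq2(n+k)-2$ for all $n$, then $\sigma^{1/n}\to|\zeta_{s+1}|<1$.
\end{theorem}

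Together the theorems locate the threshold. Suppose that \eqref{region} holds and $k\leq n^{O(1)}$. Then $\sigma\geq n^{-O(1)}$ with probability tending to one if and only if $k-n=\Omega(n/\log n)$.

Before the proofs we fix notation. A vector in $\mathbb{R}^n$ is identified with a polynomial of degree less than $n$. For a Laurent series $f$, we write $[t^j]f$ for a coefficient, $[f]_{<k}$ for the part with exponents below $k$, and $f^*(t)=f(1/t)$. The relation $f=O(t^j)$ means $[f]_{<j}=0$. The Euclidean norm $\|f\|$ of the coefficients is also the normalized $L^2$ norm on the unit circle $\mathbb{T}$, and $\|f\|_1$ is the sum of their moduli. We write $A\preceq B$ if $A\leq k^CB$ for an absolute constant $C$, where $k\geq2$.

Let $J=n+k-p-2$. For a sample $D$, put $w_j=[t^j]YD$. The $m-2n+1$ entries of $(\HT)D$ are
\begin{equation}\label{rows}
w_j+w_{J-j},\qquad J-k+1\leq j\leq k-1.
\end{equation}
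This may be taken as the definition of $\HT$, which has no rows if $m<2n$. Condition \eqref{region} reads $s\geq0$, $J\leq2s$. Full oversampling, $m\geq2(n+k)-2$, reads $J\leq0$. From \eqref{rows},
\begin{equation}\label{compare}
\|(\HT)D\|\leq2\|[YD]_{<k}\|,\qquad\text{and}\quad\|(\HT)D\|\geq\|[YD]_{<k}\|\ \text{ if }J\leq0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{reduction}]
Let $D=\x-\x'$, $S=(\x+\x')/2$ and $N=n+k-1$. The entries of $\bb(\x)-\bb(\x')$ are the values at the $m$th roots of unity of
\begin{equation}\label{diff}
(D^*S+DS^*)+t^{-N}YD+t^NY^*D^*.
\end{equation}
By Parseval's identity, $\|\bb(\x)-\bb(\x')\|/\sqrt m$ is the norm of \eqref{diff} reduced modulo $t^m-1$. For $n\leq l\leq m-n$, the coefficient of $t^l$ in the reduction is $w_{N-l}+w_{N-m+l}$. These are the numbers \eqref{rows}, which gives the lower bound for $\sigma$.

The map $S\mapsto D^*S+DS^*$ sends $\mathbb{R}^n$ to the $n$-dimensional space of symmetric Laurent polynomials of degree less than $n$. It is bijective for $D=1$. Its determinant is polynomial in $D$, so it is bijective for a dense set of $D$. For these $D$ we can choose $S$ to cancel all the other coefficients of the reduction. The same $S$ works for every multiple of $D$. This proves the equality.

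There are at most $\min(k,k-\lceil J/2\rceil)$ distinct nonzero rows in \eqref{rows}, if there are any. This number is less than $n$ when \eqref{region} fails. When \eqref{region} holds, $Y=t^s$ gives $\sigma\geq1$.
\end{proof}

\section{Zeros of the background}
About $s$ zeros of $G$ lie in $|t|\leq1-1/(2s)$. This count is not enough for our purpose, because the polynomial with these zeros may vary greatly on $\mathbb{T}$. We will complete a slightly smaller set of zeros to a polynomial whose modulus varies only polynomially.

\begin{theorem}\label{multiplier}
For $\varepsilon\in(0,1/2)$ there is $C=C(\varepsilon)$ such that for $s\geq C$ the following hold with probability at least $1-C/s$.
\begin{itemize}
\item[(a)] $G$ has at least $s+1$ zeros in $|t|\leq1-(1-\varepsilon)/(2s)$.
\item[(b)] There is a complex polynomial $q$ of degree $s$ such that $s^{-C}\leq|q|\leq s^C$ on $\mathbb{T}$, and $q/G$ is analytic on $|t|\leq1-(1+\varepsilon)/(2s)$.
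\end{itemize}
\end{theorem}

Let $\xi(z)=\sqrt{1-|z|^2}\,G(z)$, so that $\E|\xi|^2=1$. Put $X(z)=\log|\xi(z)|-c_0$, where $c_0$ is the mean of the log-modulus of a standard complex Gaussian.

\begin{lemma}\label{circle}
Let $0<u\leq1/2$, let $a$ be a bounded measurable real function on $[0,2\pi]$, and put $A_j=\int|a|^j\,d\theta/u$. For $\varepsilon>0$ and $\lambda\geq1$,
\[
\Big\|\int a(\theta)X\big((1-u)e^{\mathrm{i}\theta}\big)\frac{d\theta}{u}\Big\|_{L^\lambda(\Prob)}\leq\varepsilon A_1+C_\varepsilon\big(\sqrt{\lambda A_2}+\|a\|_\infty\big).
\]
\end{lemma}
\begin{proof}
Assume $A_1>0$. The variable $|\xi(z)|^2$ has the law of $\frac{1+\alpha}2g_0^2+\frac{1-\alpha}2g_1^2$, where $\alpha=(1-|z|^2)/|1-z^2|$. So $\E X$ is a continuous function of $\alpha\in[0,1]$ that vanishes at $0$. On our circle it is bounded, and $|\E X|\leq\varepsilon/2$ outside arcs of total length $C_\varepsilon u$. The mean of the integral is therefore at most $\varepsilon A_1/2+C_\varepsilon\sqrt{A_2}$ in modulus.

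For $\eta\in(0,1)$ write $\log|\xi|=\log\max(|\xi|,\eta)-V$, where $V=\log^+(\eta/|\xi|)$. By Parseval's identity, the integral of the first term against $a\,d\theta/u$ is Lipschitz in $(g_j)$ for the $\ell^2$ distance, with constant $C\sqrt{A_2}/\eta$. By Gaussian concentration, its centered $L^\lambda$ norm is at most $C\sqrt{\lambda A_2}/\eta$. It remains to bound $Z=\int|a|V\,d\theta/u$.

Take points $z_1,\dots,z_L$ on the circle and put
\[
K(z,w)=-\log\Big|\frac{z-w}{1-\bar wz}\cdot\frac{z-\bar w}{1-wz}\Big|\geq0.
\]
Let $B$ be the real Blaschke product with zeros $z_j,\bar z_j$ for $j<L$. The functions $Bt^j$ are orthonormal. Hence $G=G_1+B\tilde G$, where $\tilde G$ is a copy of $G$ independent of $G_1$, and $G_1$ determines $V(z_j)$ for $j<L$. Given $G_1$, the variable $\xi(z_L)$ has variance at least $|B(z_L)|^2/2$ in some real direction. Thus
\[
\E\big[e^{V(z_L)/2}\mid G_1\big]\leq1+C\sqrt{\eta/|B(z_L)|}\leq\exp\Big(C\sqrt\eta+\tfrac12\sum_{j<L}K(z_L,z_j)\Big).
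\]
By induction,
\begin{equation}\label{moment}
\E\exp\Big(\tfrac12\sum_jV(z_j)-\tfrac12\sum_{j<l}K(z_l,z_j)\Big)\leq e^{CL\sqrt\eta}.
\end{equation}
Now draw the points independently with law $|a|\,d\theta/(uA_1)$. The integral of $K(z,\cdot)$ against $d\theta/u$ is $4\pi u^{-1}\log\frac1{1-u}\leq C$. By the Schur test, the average of $K(z_1,z_2)$ is at most $CA_2/A_1^2$. Averaging \eqref{moment} over the points and using Jensen's inequality gives
\[
\E\exp\big(LZ/(2A_1)\big)\leq\exp\big(CL\sqrt\eta+CL^2A_2/A_1^2\big).
\]
For $v>0$ take $L=\lceil A_1\sqrt{v/A_2}\rceil$. Since $A_2/A_1\leq\|a\|_\infty$, Markov's inequality yields
\[
\Prob\big\{Z>C(\sqrt\eta A_1+\sqrt{vA_2}+\|a\|_\infty)\big\}\leq e^{-v}.
\]
Integrate this tail and choose $\eta$ small in terms of $\varepsilon$.
\end{proof}

\begin{lemma}\label{zeros}
Let $\psi$ be positive and harmonic in the unit disc, $0<u\leq1/4$, and $\psi_u(\theta)=\psi((1-u)e^{\mathrm{i}\theta})$. For $\varepsilon\in(0,1)$ and $\lambda\geq1$, with probability at least $1-2e^{-\lambda}$,
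\[
\Big|\sum_{|\zeta_j|\leq1-u}\psi(\zeta_j)-\frac{\psi(0)}{2u}\Big|\leq\frac{\varepsilon\psi(0)}{u}+C_\varepsilon\Big(\sqrt{\lambda/u}\,\|\psi_u\|_2+\|\psi_u\|_\infty\Big).
\]
\end{lemma}
\begin{proof}
Bound the indicator of $|z|\leq1-u$ from above and below by smooth radial functions $\chi$ that vary only where $|1-|z|-u|\leq\varepsilon u/2$, with $|\nabla^j\chi|\leq C_\varepsilon u^{-j}$ for $j=1,2$. Green's formula gives
\[
\sum_j(\chi\psi)(\zeta_j)=\psi(0)\int\frac{\chi\,dA}{\pi(1-|z|^2)^2}+\frac1{2\pi}\int X\,\Delta(\chi\psi)\,dA.
\]
The first term is within $\psi(0)(\varepsilon/(2u)+C)$ of $\psi(0)/(2u)$. The function $\Delta(\chi\psi)$ is supported in the annulus where $\chi$ varies. By Harnack's inequality its modulus there is at most $C_\varepsilon u^{-2}\psi_u(\theta)$. Apply Lemma \ref{circle} on each circle of the annulus, with a sufficiently small parameter in place of $\varepsilon$, and use $\int\psi_u\,d\theta=2\pi\psi(0)$. Minkowski's inequality bounds the $L^\lambda$ norm of the second term. A random variable exceeds $e$ times its $L^\lambda$ norm in modulus with probability at most $e^{-\lambda}$.
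\end{proof}

\begin{proof}[Proof of Theorem \ref{multiplier}]
Part (a) is Lemma \ref{zeros} with $\psi=1$ and $\lambda=\log s$.

For (b), let $u=(1+\varepsilon)/(2s)$, $W=A\log s$ and $r=1-W/s$, where $A=A(\varepsilon)$ is large. We may assume $r\geq1/2$. Let $\zeta_1,\dots,\zeta_d$ be the zeros in $|z|\leq1-u$. For $t\in\mathbb{T}$ consider the harmonic functions
\[
P_t(z)=\frac{1-r^2|z|^2}{|t-rz|^2},\qquad Q_t(z)=\log\frac{|t-r^2z|}{r|t-z|}.
\]
Both are positive, the second because $|t-r^2z|^2=r^2|t-z|^2+(1-r^2)(1-r^2|z|^2)$.

We have $P_t(0)=1$. On $|z|=1-u$, both the maximum and the squared $L^2$ norm of $P_t$ are $O(s/W)$. Next, $Q_t(0)\leq2W/s$, so the maximum of $Q_t$ on that circle is $O(W)$ by Harnack's inequality. Its $j$th Fourier coefficient is $O(\min(W/s,1/|j|))$, so its squared $L^2$ norm is $O(W/s)$.

Apply Lemma \ref{zeros} with $\lambda=3\log s$ at $s^2$ equally spaced points $t$. By Harnack's inequality, moving $t$ by $O(s^{-2})$ changes each $P_t(\zeta_j)$ and $Q_t(\zeta_j)$ by a factor $1+O(1/s)$. Since $1/(2u)=s/(1+\varepsilon)$, for large $A$ and $s$ we obtain, with probability at least $1-4/s$,
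\begin{equation}\label{sums}
\sum_{j\leq d}P_t(\zeta_j)\leq s,\qquad\sum_{j\leq d}Q_t(\zeta_j)\leq CW\qquad\text{for all }t\in\mathbb{T}.
\end{equation}

The function $f(\theta)=s-\sum_{j\leq d}P_{e^{\mathrm{i}\theta}}(\zeta_j)$ is nonnegative and has mean $s-d$. Choose $\theta_l$ with $\int_0^{\theta_l}f\,d\theta=2\pi l$, and set
\[
q(t)=\prod_{j=1}^{d}(t-\zeta_j)\prod_{l=1}^{s-d}(t-re^{\mathrm{i}\theta_l}).
\]
For $t\in\mathbb{T}$, the total variation of $\theta\mapsto\log|t-re^{\mathrm{i}\theta}|$ is $O(\log s)$. Each interval between consecutive $\theta_l$ has mass one for $f\,d\theta/(2\pi)$. With Poisson's formula this gives
\[
\sum_l\log|t-re^{\mathrm{i}\theta_l}|=\int\log|t-re^{\mathrm{i}\theta}|\,\frac{f\,d\theta}{2\pi}+O(\log s)=-\sum_{j\leq d}\log|t-r^2\zeta_j|+O(\log s).
\]
Hence $\log|q(t)|=-\sum_{j\leq d}Q_t(\zeta_j)-d\log r+O(\log s)$, which is $O(W)$ by \eqref{sums}.
\end{proof}

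We also need crude bounds for $G$ itself.

\begin{lemma}\label{size}
Let $r_0=1-1/(4k)$ and fix $\rho\in[1/2,r_0]$. With probability at least $1-C/k$, we have $|G|+|G'|\leq k^4$ on $|t|\leq r_0$ and $|G|\geq k^{-12}$ on $|t|=\rho$. In that case $\|Y\|\leq2k^4$.
\end{lemma}
\begin{proof}
The expected maximum of $|G|+|G'|$ is $O(k^2)$, which gives the first bound. The bound on $Y$ follows because $r_0^k\geq3/4$. Using $g_1$ for the imaginary part and $g_0$ for the real part,
\[
\Prob\{|G(z)|\leq2\eta\}\leq C\eta\min(1,\eta/|\operatorname{Im}z|).
\]
So the subset of $|t|=\rho$ where $|G|\leq2\eta$ has expected length $O(\eta^{3/2})$. If the first bound holds and $|G|\leq\eta$ somewhere on this circle, the length is at least $\eta k^{-4}$. Take $\eta=k^{-12}$ and apply Markov's inequality.
\end{proof}

\textit{Remark}: Counting zeros through deviations of $\log|G|$ is the method of Offord and Sodin; see \cite{HKPV}, which also treats overcrowding of zeros. Adding zeros to flatten a function is a device from Beurling's interpolation theory \cite{OS}.

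\section{Full oversampling}
Let $\mathcal{A}$ be the set of real polynomials $F$ that either have degree less than $n$, or satisfy $t^dF^*=F$ for some $d\leq2n-1$. The second kind is needed in Section 5.

\begin{lemma}\label{lower}
Let $k=n+s$, $s\geq1$ and $\varepsilon\in(0,1/2)$. For some $C=C(\varepsilon)$, with probability at least $1-C/s$,
\[
\|[YF]_{<k}\|\geq\tau\|F\|\quad\text{for all }F\in\mathcal{A},\qquad\text{where }\tau=k^{-C}e^{-(1+\varepsilon)n/(2s)}.
\]
\end{lemma}
\begin{proof}
We may assume that $s$ is large. Take $q$ from Theorem \ref{multiplier}(b) with $\varepsilon/2$, and let $\rho=1-(1+\varepsilon/2)/(2s)$. Put $h=[q/G]_{<k}$. Cauchy's estimate and Lemma \ref{size} give $\|h\|_1\leq k^C\rho^{-k}$. Since $Y\equiv G \pmod{t^k}$,
\begin{equation}\label{inverse}
\|[qF]_{<k}\|\leq\|h\|_1\,\|[YF]_{<k}\|.
\end{equation}
If $\deg F<n$, then $\deg qF<k$, and the left side is at least $s^{-C}\|F\|$.

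If $t^dF^*=F$, put $\tilde q(t)=t^s\overline{q(1/\bar t)}$. The coefficients of $t^j$ and $t^{2s+d-j}$ in $\tilde qqF$ are conjugate, and $2s+d\leq2k-1$. Therefore
\[
s^{-2C}\|F\|\leq\|\tilde qqF\|\leq\sqrt2\,\|[\tilde qqF]_{<k}\|\leq\sqrt2\,s^C\|[qF]_{<k}\|,
\]
and \eqref{inverse} applies again.
\end{proof}

By \eqref{compare}, this proves the second inequality of \eqref{law} when $J\leq0$. The first inequality holds for every $p$.

\begin{lemma}\label{upper}
With probability at least $1-C/s$, $\sigma\preceq e^{-(1-\varepsilon)n/(2s)}$.
\end{lemma}
\begin{proof}
We have $\sigma\leq2\|Y\|\preceq1$ on the event of Lemma \ref{size}. So assume that $s\leq n$ and $s$ is large. Let $\rho=1-(1-\varepsilon)/(2s)$; then $r_0-\rho\geq1/(4k)$. Put $\delta=4k^{17}\rho^k$. We must show $\sigma\preceq\delta$, and may assume $\delta\leq1/4$.

Work on the events of Theorem \ref{multiplier}(a) and Lemma \ref{size}. Let $q=\prod_{j\leq s+1}(t-\zeta_j)$ and $\mu=\max_{|t|=r_0}1/|q|$. The maximum principle for $G/q$ gives $1/|q|\leq k^{16}\mu$ on $|t|=\rho$. Divide $t^k=qD+V$, where $\deg D=n-1$ and $\deg V\leq s$. For $|t|=r_0$,
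\[
\Big|\frac{V(t)}{q(t)}\Big|=\Big|\frac1{2\pi\mathrm{i}}\oint_{|v|=\rho}\frac{v^k\,dv}{q(v)(t-v)}\Big|\leq\delta\mu.
\]
It follows that $\max_{|t|=r_0}|D|\geq(r_0^k-\delta)\mu\geq\mu/2$, so $\mu\preceq\|D\|$. On the other hand, $G/q$ is analytic, so $[YD]_{<k}=-[GV/q]_{<k}$. This has norm at most $2k^4\delta\mu$. Apply \eqref{compare} to the real or the imaginary part of the coefficient vector of $D$, whichever is larger.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Fix $G$; constants may depend on it. Let $q$ be the real monic polynomial whose zeros are all $\zeta_j$ with $|\zeta_j|\leq|\zeta_{s+1}|$. Its degree is $d\geq s+1$. Divide $t^{n-1+d}=qD+V$, with $\deg V<d$. Then $\limsup\|V\|^{1/n}\leq|\zeta_{s+1}|$, which is the spectral radius of multiplication by $t$ modulo $q$. Moreover $[YD]_{<k}=-[VG/q]_{<k}$, and $G/q$ is analytic in the unit disc. Hence
\[
\limsup_{n\to\infty}\|(\HT)D\|^{1/n}\leq|\zeta_{s+1}|.
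\]
The reversed polynomial $\tilde D=t^{n-1}D^*$ is a Taylor section of $1/(t^dq^*)$. For large $n$ its modulus is therefore bounded above and below on the closed unit disc. With $\tilde S=t^{n-1}S^*$, we have on $\mathbb{T}$
\[
D^*S+DS^*=2|\tilde D|^2\operatorname{Re}(\tilde S/\tilde D).
\]
The function $\tilde S/\tilde D$ is analytic and real at $0$, so its $L^2$ norm is at most $\sqrt2$ times that of its real part. Thus $S\mapsto D^*S+DS^*$ has a uniformly bounded inverse. The midpoint chosen in the proof of Theorem \ref{reduction} then satisfies $\|S\|\leq C\|YD\|\leq C'\|\y\|$. Take $\x,\x'=S\pm\|\y\|D/(2\|D\|)$. Since $\|\y\|=O(\sqrt n)$, this proves the first claim. It also gives $\limsup\sigma^{1/n}\leq|\zeta_{s+1}|$.

For the reverse bound when $J\leq0$, use \eqref{inverse} with $q=\prod_{j\leq s}(t-\zeta_j)$. This fixed polynomial has no zero on $\mathbb{T}$, and $q/G$ is analytic in $|t|<|\zeta_{s+1}|$.
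\end{proof}

\section{Partial or no oversampling}
When $J>0$, some coefficients of $YD$ are known only through the sums \eqref{rows}. We will select $n$ rows and study the resulting square matrix. Let $k=n+s$ with $s\geq1$. For a real Laurent polynomial $F$, split $YF=U_F+R_F$ in one of two ways.
\begin{itemize}
\item \emph{Toeplitz case}, with $s\leq n$: let $U_F=[YF]_{<s}$.
\item \emph{Folded case}, with $s\leq2n$ and $J\in\{2s-1,2s\}$: let $U_F=L-t^JL^*$, where $L=[YF]_{<s}$. Then $t^JU_F^*=-U_F$. We call such a Laurent polynomial \emph{odd}.
\end{itemize}
In both cases $R_F=O(t^s)$. Define the $n\times n$ matrix $M$ by $MD=[R_D]_{<k}$ for $\deg D<n$. Its rows are indexed by $s\leq j<k$. They are $w_j$ in the Toeplitz case. They are $w_j+w_{J-j}$ in the folded case, except that a row with $2j=J$ is $w_j$.

\begin{theorem}\label{square}
In both cases, with probability at least $1-C(\varepsilon)/s$, the smallest singular value $\sigma_0$ of $M$ satisfies $\tau^3\preceq\sigma_0$, where $\tau$ is as in Lemma \ref{lower}.
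\end{theorem}

The proof has two parts. Randomness controls the solution of $MD=\mathbf{v}$ at one frequency. An algebraic identity then carries this control to all frequencies. Write $M=\sum_{j<k}g_jM_j$.

\begin{lemma}\label{derivative}
With probability at least $1-C/k$, $M$ is invertible and $\|M^{-1}M_jM^{-1}\|\preceq\|M^{-1}\|$ for all $0\leq j<k$.
\end{lemma}
\begin{proof}
For $Y=t^s$ the matrix $M$ is the identity, so $\det M$ is a nonzero polynomial in $(g_j)$. Let $f$ be any nonzero polynomial of degree at most $k$. If $|\partial_jf|>k^7|f|$, then $g_j$ is within $k^{-6}$ of a root of $f$, regarded as a polynomial in $g_j$. This has probability at most $k^{-5}$. Apply this to $\det M$ and to each cofactor that is not identically zero, for all $j$. Outside an event of probability $O(k^{-2})$, each entry of $\partial_jM^{-1}=-M^{-1}M_jM^{-1}$ is at most $2k^7$ times the corresponding entry of $M^{-1}$ in modulus.
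\end{proof}

Call $e^{\mathrm{i}\theta}$ \emph{regular} if $\operatorname{dist}(\theta,\pi\mathbb{Z})\geq1/(2k)$. By Bernstein's inequality, a polynomial of degree at most $k$ attains at least half of its maximum modulus on $\mathbb{T}$ at a regular point.

\begin{lemma}\label{onepoint}
In the folded case, suppose that $M$ is invertible and $\|Y\|\leq2k^4$. Suppose that for some regular $z_0$ and some $B\geq1$,
\begin{equation}\label{hyp}
|D(z_0)|+|U_D(z_0)|\leq B\|MD\|\qquad\text{for all }D\in\mathbb{R}^n.
\end{equation}
Then $\|M^{-1}\|\preceq B^3$.
\end{lemma}
\begin{proof}
Put $a=J-2s+2\in\{1,2\}$ and $\omega=t^{s-1}(1-t^a)$. Every odd Laurent polynomial is divisible by $1-t^a$. If it is also $O(t^{s-1})$, it is a scalar multiple of $\omega$.

Consider the real $F$ with exponents in $[-1,n]$ and $R_F=O(t^{k-1})$. These are $n-1$ conditions on $n+2$ coefficients, so we can fix a three-dimensional space $\mathcal{V}$ of such $F$. For regular $z$ define $\Psi_z:\mathcal{V}\to\mathbb{R}^3$ by
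\[
\Psi_zF=\big(\operatorname{Re}F(z),\ \operatorname{Im}F(z),\ \operatorname{Im}(z^{-J/2}U_F(z))\big),
\]
with either choice of square root. Since $z^{-J/2}U_F(z)$ is purely imaginary, $\|\Psi_zF\|^2=|F(z)|^2+|U_F(z)|^2$.

\emph{Step 1: division.} Let $z=e^{\mathrm{i}\theta}$ and $\phi(t)=t+t^{-1}-2\cos\theta$. Then
\begin{equation}\label{cheb}
\frac1{\phi(t)}=\sum_{j\geq1}\frac{\sin j\theta}{\sin\theta}\,t^j,
\end{equation}
and the $j$th coefficient has modulus at most $j$. Write $F\in\mathcal{V}$ as $F=\phi D+\ell$, where $\ell$ is the real polynomial of degree at most one with $\ell(z)=F(z)$. Then $D$ is a polynomial of degree less than $n$, and $\|\ell\|\preceq|F(z)|$. Multiplying by $Y$ gives
\[
U_F-\phi U_D-U_\ell=\phi R_D+R_\ell-R_F.
\]
The left side is odd and the right side is $O(t^{s-1})$. So both equal $\gamma\omega$ for some real $\gamma$. Evaluating the left side at $z$ gives $|\gamma|\preceq\|\Psi_zF\|$. Since $R_F/\phi=O(t^k)$, the right side gives
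\begin{equation}\label{residual}
MD=[(\gamma\omega-R_\ell)/\phi]_{<k},\qquad\text{so that}\quad\|MD\|\preceq\|\Psi_zF\|.
\end{equation}
In particular $\Psi_zF=0$ forces $\ell=D=0$, so $\Psi_z$ is invertible. Now evaluate $F=\phi D+\ell$ and $U_F=\phi U_D+U_\ell+\gamma\omega$ at $z_0$, and use \eqref{hyp}. We obtain
\begin{equation}\label{forward}
\|\Psi_{z_0}\Psi_z^{-1}\|\preceq B.
\end{equation}

\emph{Step 2: the determinant.} Let $F_1,F_2,F_3$ be a basis of $\mathcal{V}$, and let $\Delta(t)$ be the determinant with rows $(F_j,F_j^*,U_{F_j})$. A column operation replaces $U_{F_j}$ by $-R_{F_j}=O(t^{k-1})$. So every exponent of $\Delta$ is at least $-1-n+k-1=s-2$. Also $t^J\Delta^*=\Delta$, so $t^{2-s}\Delta$ is a polynomial of degree at most $a+2$. Each $F_j-F_j^*$ is divisible by $1-t^2$, and each $U_{F_j}$ by $1-t^a$. Therefore
\[
\Delta(t)=c\,t^{s-2}(1-t^2)(1-t^a)
\]
for a constant $c$. In the chosen basis $|\Delta(z)|=2|\det\Psi_z|$, so $c\neq0$. It follows that $1\preceq|\det(\Psi_{z_0}\Psi_z^{-1})|$ for all regular $z$.

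An invertible $3\times3$ matrix $A$ satisfies $\|A^{-1}\|\leq\|A\|^2/|\det A|$. Hence \eqref{forward} gives $\|\Psi_z\Psi_{z_0}^{-1}\|\preceq B^2$. Thus $\|\Psi_{z'}\Psi_z^{-1}\|\preceq B^3$ for all regular $z,z'$. Maximizing over $z'$,
\begin{equation}\label{global}
\|F\|\preceq B^3\|\Psi_zF\|\qquad(F\in\mathcal{V}).
\end{equation}

\emph{Step 3: inversion.} Take $\theta=\pi l/(n+1)$ for $l=1,\dots,n$; these points are regular. For each, choose a nonzero $F\in\mathcal{V}$ with $F(z)=0$. Then $\ell=0$ and $\gamma\neq0$. Normalize $\gamma=1$, so that $\|\Psi_zF\|=|\omega(z)|\leq2$. By \eqref{cheb}, \eqref{residual} and \eqref{global}, the quotient $D_l=F/\phi$ satisfies
\[
\|D_l\|\preceq B^3,\qquad MD_l=\Big[t^{s-1}(1-t^a)\sum_{j=1}^{n}\frac{\sin j\theta}{\sin\theta}\,t^j\Big]_{<k}.
\]
The $n$ vectors $(\sin j\theta/\sin\theta)_{j=1}^n$ are orthogonal and have norm at least one. Multiplication by $1-t^a$ modulo $t^n$ has an inverse of norm at most $n$. So every unit vector is a combination of the $MD_l$ with coefficients of modulus at most $n$. The lemma follows.
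\end{proof}

\begin{proof}[Proof of Theorem \ref{square}]
Work on the events of Lemmas \ref{size}, \ref{lower} and \ref{derivative}. Let $\mathbf{e}=(e_s,\dots,e_{k-1})$ be a unit vector with $\|M^{\mathrm{T}}\mathbf{e}\|=\sigma_0$. Put $E=\sum_je_jt^{k-1-j}$ in the Toeplitz case. In the folded case add $\sum_{2j>J}e_jt^{k-1-J+j}$ to this sum; then $t^{2k-2-J}E^*=E$, and $2k-2-J\leq2n-1$. In both cases $E\in\mathcal{A}$ and $1\leq\|E\|\leq\sqrt2$. By construction,
\begin{equation}\label{pairing}
\mathbf{e}^{\mathrm{T}}M_jD=[t^{k-1-j}]ED,\qquad\mathbf{e}^{\mathrm{T}}MD=[t^{k-1}]YED.
\end{equation}
The second identity shows that
\[
[YE]_{<k}=\beta+t^sv,\qquad\deg\beta<s,\quad\|v\|=\sigma_0.
\]
Here $\|\beta\|\preceq1$, and Lemma \ref{lower} gives $\|\beta\|+\sigma_0\geq\tau$. If $\sigma_0\geq\tau/2$ we are done, because $\tau\leq1$. So assume $\|\beta\|\geq\tau/2$.

For any $D\in\mathbb{R}^n$, Lemma \ref{derivative} gives
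\[
|\mathbf{e}^{\mathrm{T}}M_jD|\leq\sigma_0\|M^{-1}M_jM^{-1}\|\,\|MD\|\preceq\|MD\|.
\]
By \eqref{pairing} this means $\|[ED]_{<k}\|\preceq\|MD\|$. Now $\beta D\equiv YED-t^svD\pmod{t^k}$. Since $\deg\beta D<k$ and $\sigma_0\|D\|\leq\|MD\|$, we get the first of the bounds
\begin{equation}\label{products}
\|\beta D\|\preceq\|MD\|,\qquad\|[\beta U_D]_{<k}\|\preceq\|MD\|.
\end{equation}
The second follows from the first, because $U_D\equiv YD-MD\pmod{t^k}$.

In the Toeplitz case take $D=E$. Then $U_D=\beta$, $\|MD\|=\sigma_0$ and $\deg\beta^2<k$. So $\tau^2/4\leq\|\beta\|^2\leq\|\beta^2\|\preceq\sigma_0$.

In the folded case let $\tilde\beta=t^{s-1}\beta^*$. It has the same modulus as $\beta$ on $\mathbb{T}$. So the first bound in \eqref{products} holds for $\tilde\beta$, and hence so does the second. The polynomial $\beta U_D$ has $J+s\leq2k$ coefficients, and reversing them gives $-\tilde\beta U_D$. Its first $k$ and last $k$ coefficients are thus controlled, and these are all of them. Therefore
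\[
\|\beta D\|+\|\beta U_D\|\preceq\|MD\|.
\]
Choose a regular $z_0$ with $|\beta(z_0)|\geq\tau/4$. Then \eqref{hyp} holds with $B\preceq1/\tau$, and Lemma \ref{onepoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We return to general $J\leq2s$. After Section 4, only the second inequality of \eqref{law} for $J>0$ remains. Deleting or halving rows cannot increase the minimum in Theorem \ref{reduction}. Put $s_1=\min(s,n)$.

If $J<s_1$, the rows $s_1\leq j<s_1+n$ of \eqref{rows} form the Toeplitz matrix $M$ with parameter $s_1$.

If $J\geq s_1$, put $s_2=\lceil J/2\rceil$, so that $s_1/2\leq s_2\leq s$. The rows $s_2\leq j<s_2+n$ give the folded matrix with parameter $s_2$. If $s_2>2n$, these rows involve only the $g_j$ with $j>s_2-2n$. Shifting the sequence by $s_2-2n$ then shows that the matrix has the law of a folded matrix with parameter $2n$.

In every case Theorem \ref{square} applies with a parameter in $[s_1/2,2n]$. With probability at least $1-C/s_1$ it gives
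\[
\log(1/\sigma)\leq3(1+\varepsilon)n/s_1+C\log k.
\]
Since $n/s_1\leq n/s+1$, this is \eqref{law} with $\kappa=6$.
\end{proof}

\textit{Remark}: Step 2 of Lemma \ref{onepoint} is a determinant identity of the kind introduced by Mahler for Hermite--Pad\'e systems \cite{Mahler}. The choice $D=E$ in the Toeplitz case uses the symmetry between left and right singular vectors, which also underlies Rump's results on structured perturbations \cite{Rump}. The folded matrix has no such symmetry, and Lemma \ref{onepoint} takes its place.

\section{Conclusion}
The linear system of \cite{YW} is optimal in the worst case among all reconstruction methods. For a Gaussian background, the order of its logarithmic noise amplification is governed by the excess length $k-n$ alone, up to $O(\log k)$. The number of intensities can be lowered to the uniqueness threshold without changing this order. No amount of oversampling gives polynomial stability when $k-n=o(n/\log n)$.

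Several points remain open. For $m<2(n+k)-2$ we determine the constant in front of $n/s$ only up to a factor of six, and we expect that $\kappa=1$ throughout. We have not optimized the polynomial factors. The constant $\sigma$ is a worst case over samples of any size, and we have shown that the bad samples can be as small as the background only for fixed $s$. Backgrounds with nonzero mean and two-dimensional samples are not covered.

\end{document}
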